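\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tS}{\hat t_{\mathrm S}}

\begin{document}

\begin{center}
{\Large\bf Attaining the Godambe-Joshi Bound While Dominating the Horvitz-Thompson Estimator under Poisson Sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary.}
Under Poisson sampling, raising the smallest inclusion probabilities to a suitable threshold gives an estimator whose mean squared error (MSE) never exceeds the variance of the Horvitz-Thompson (HT) estimator. We show that this exact guarantee is compatible with full asymptotic efficiency. From any Poisson design with known probabilities in $(0,1)$ and any sequentially fitted prediction rule, we construct an estimator that has smaller MSE than the HT estimator for every nonzero population. Its MSE also exceeds the variance of the difference estimator based on the rule by at most an explicit remainder. With a universally consistent rule, it asymptotically attains the Godambe-Joshi bound under every nondegenerate i.i.d.\ model with a finite weighted second moment. Survey weights that do not depend on the outcomes are more limited. For a linear model that has balanced leverages and contains the inclusion probabilities, such weights can be both uniformly efficient and never worse than the HT weights if and only if the number of regressors is of smaller order than the standard deviation of the sample size. We also extend the construction to two-phase and adaptive designs whose last-phase selection probabilities are known and bounded away from one.

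\bigskip
\noindent KEY WORDS: Admissibility; Calibration; Godambe-Joshi bound; Horvitz-Thompson estimator; Model-assisted estimation; Weight trimming.

\section{Introduction}

There are two common ways to improve the estimator of Horvitz and Thompson (1952), and they come with different kinds of guarantee.

The first is to modify the inclusion probabilities. Zong, Zhu and Zou (2018) raised the $K$ smallest ones to a common value. They proved that under Poisson sampling the resulting MSE is at most the HT variance, whatever the study values are. We call an estimator with this property \emph{safe}. They left open how to choose $K$ best and how to carry the method over to regression estimation.

The second is to predict the study variable from auxiliary information. Model-assisted estimators can asymptotically reach the lower bound of Godambe and Joshi (1965), and can use flexible learning algorithms (Breidt and Opsomer, 2017; An et al., 2026). Some versions are asymptotically no worse than the unadjusted estimator (Angelopoulos, Duchi and Zrnic, 2023). In a finite sample, however, fitting has a cost. Mani et al.\ (2025) computed it for i.i.d.\ samples and showed that even one fitted coefficient does harm when the predictions are weak.

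Classical results suggest that the two guarantees may be incompatible. The HT estimator is admissible among unbiased estimators under every design (Godambe and Joshi, 1965), and among all estimators when the sample size is fixed (Joshi, 1965, 1966). Aronow and Lopatto (2026) prove minimax properties of a recentred version in the unbiased class. A uniform improvement therefore needs both bias and a random sample size, as in the thresholding result above and in the shrinkage arguments of Karwa and Airoldi (2023).

In this paper we show that one estimator can have both guarantees under Poisson sampling. It is safe for every sample size and every sequentially fitted prediction rule, with no bound on the study values and no uniform lower bound on the inclusion probabilities. With a suitable rule it attains the Godambe-Joshi bound under i.i.d.\ models, given a second moment condition. We know of no earlier estimator in the literature with both properties.

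The idea is as follows. Let $d$ be the variance of the sample size, and take an integer $J$ with $\sqrt d\ll J\ll d$. We increase every inclusion probability by a relative amount of at most $1/J$, and we threshold the expanded predictions at the $J$th largest expanded value observed so far. The variance saved by the first step then covers the cost of learning how far to trust the predictions. The squared bias caused by the first step is covered by the variance saved through a fitted intercept.

Several of our tools are borrowed. Sequentially fitted difference estimators appear in Zrnic and Cand\`es (2024), and Lee and Ma (2024) bound their MSE by the regret of an online regression algorithm. Our Lemma~\ref{lem:reg} adapts the forecaster of Vovk (2001) and Azoury and Warmuth (2001) to sampled responses. Clipping at a running maximum is used by Gerchinovitz (2013) and Cutkosky (2019); we use a running order statistic instead. Asking for much smaller regret against one distinguished competitor is an idea from Even-Dar et al.\ (2008).

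Section~\ref{sec:thr} finds all safe thresholds and bounds what they can gain. Section~\ref{sec:main} introduces our estimator and gives the main results. Section~\ref{sec:w} determines how far survey weights can go. Section~\ref{sec:ext} treats two-phase and adaptive sampling. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} discusses the scope of the results. All proofs are in the Appendix.

\section{The thresholded estimator and its limitation}\label{sec:thr}

Let $U=\{1,\dots,N\}$ be a population with fixed values $y=(y_1,\dots,y_N)\in\mathbb R^N$ and total $t=\sum_Uy_k$. Let $s$ be the sample, $n_s$ its size and $I_k$ the indicator of $k\in s$. The inclusion probabilities $\pi_k$ are known and satisfy $0<\pi_k<1$; take-all units can be added to any estimate separately. Put
\[
q_k=1-\pi_k,\qquad \Delta_k=\pi_kq_k,\qquad d={\sum}_U\Delta_k .
\]
We write $V(y)$ for the variance of the HT estimator $\sum_sy_k/\pi_k$. An estimator is \emph{safe} if its MSE is at most $V(y)$ for all $y\in\mathbb R^N$. Unless stated otherwise, the design is Poisson, that is, the $I_k$ are independent. Then $V(y)=\sum_Uq_ky_k^2/\pi_k$ and $d=\Var(n_s)$.

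For a threshold $a\ge0$, define
\[
\pi_k^a=\max(\pi_k,a),\qquad \hat t_a={\sum}_s\frac{y_k}{\pi_k^a},\qquad
C(a)=\sum_{k:\,\pi_k<a}\frac{\pi_k}{q_k}\,\frac{a-\pi_k}{a+\pi_k}.
\]
Zong, Zhu and Zou (2018) take $a=\pi_{(K)}$, the $K$th smallest probability, subject to $\pi_{(K)}\le1/(K+1)$.

\begin{proposition}\label{prop}
Under Poisson sampling, $\hat t_a$ is safe if and only if $C(a)\le1$. If $\pi_{(K)}\le 1/(K+1)$, then $C(\pi_{(K)})\le3-2\sqrt2$. For every safe threshold,
\[
V(y)-\MSE(\hat t_a)\le4\max_k\,(y_k/\pi_k)^2 .
\]
\end{proposition}
\noindent{\bf Proof.} See Appendix A.1.

Since $C$ is nondecreasing, this identifies the largest safe $K$. It also shows the limitation of thresholding. If the expanded values $y_k/\pi_k$ are bounded and $V(y)\to\infty$, no safe threshold removes a fixed fraction of the variance.

\section{A safe model-assisted estimator}\label{sec:main}

We process the units in the order of their labels, which can be done after the sample has been collected.

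\begin{definition}\label{def:rule}
A prediction rule assigns to each $k\in U$ a real number $m_k$ computed from the frame information and from $\{(I_j,I_jy_j):j<k\}$. Its loss is
\[
L(y)={\sum}_U\frac{q_k}{\pi_k}E(y_k-m_k)^2 .
\]
\end{definition}

Thus $L(y)$ is the exact variance of the unbiased difference estimator $\sum_U\{m_k+I_k(y_k-m_k)/\pi_k\}$. The $m_k$ may be fixed external predictions, or may come from any algorithm trained on the sampled units preceding $k$. We assume nothing about their accuracy, size or stability.

\begin{definition}\label{def:est}
Fix $a\ge0$ and a positive integer $J$, and let
\[
\pi_k^*=\pi_k^a+\Delta_k/J,\qquad z_k=y_k/\pi_k^* .
\]
For $k=1,\dots,N$, carry out the following steps.
\begin{enumerate}[Step (i)]
\item Let $\tau_k$ be the $J$th largest of the values $|z_j|$ with $j\in s$ and $j<k$. Set $\tau_k=0$ if there are fewer than $J$ such units.
\item Let $c_k$ be the point of $[-\tau_k,\tau_k]$ nearest to $m_k/\pi_k^*$, and let $x_k=(1,c_k)^\top$.
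\item With $^+$ denoting the Moore-Penrose inverse, compute
\[
\zeta_k=x_k^\top\Big\{J\,\diag(1,\tau_k^2)+\sum_{j\le k}\Delta_jx_jx_j^\top\Big\}^{+}\sum_{j<k}I_jq_jz_jx_j .
\]
\end{enumerate}
The safe model-assisted estimator is
\begin{equation}\label{est}
\tS={\sum}_sz_k-{\sum}_U(I_k-\pi_k)\zeta_k .
\end{equation}
\end{definition}

\subsection{Properties of the estimator}

We first give the exact MSE. The bias does not depend on the prediction rule.

\begin{theorem}\label{th:mse}
Under Poisson sampling,
\[
\Bias(\tS)=-{\sum}_U(\pi_k^*-\pi_k)z_k,\qquad \Var(\tS)={\sum}_U\Delta_kE(z_k-\zeta_k)^2 .
\]
With $b_k=(\pi_k^*-\pi_k)z_k/\pi_k$, an unbiased estimator of $\MSE(\tS)$ is
\[
{\sum}_sq_k(z_k-\zeta_k)^2+\Big({\sum}_sb_k\Big)^2-{\sum}_sq_kb_k^2 .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix A.2.

The main theorem needs one condition. It concerns only the tuning constants and can be met for every Poisson design.

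\begin{condition}\label{c1}
$C(a)+(d+J)/J^2\le1$.
\end{condition}

To measure the contribution of the largest expanded values, define
\[
\Lambda_J(y)=\inf_{M\ge0}\Big\{JM^2+{\sum}_U\pi_k\big(y_k^2/\pi_k^2-M^2\big)_+\Big\}.
\]
This bounds the expected sum of the $J$ largest sampled values of $(y_k/\pi_k)^2$, and it is at most $J\max_k(y_k/\pi_k)^2$.

\begin{theorem}\label{th:main}
Under Poisson sampling and Condition~\ref{c1}, the following hold for every prediction rule and every $y\in\mathbb R^N$:
\begin{align}
\MSE(\tS)&\le V(y),\quad\text{with strict inequality if }y\ne0,\label{m1}\\
\MSE(\tS)&\le\Big\{1+\frac{2(1+\sqrt d)}{J}\Big\}\MSE(\hat t_a),\label{m2}\\
\MSE(\tS)&\le L(y)+\Big(\frac2J+\frac{2d}{J^2}\Big)V(y)+6\Lambda_J(y).\label{m3}
\end{align}
\end{theorem}
\noindent{\bf Proof.} See Appendix A.3.

By (\ref{m1}), no prediction rule can make $\tS$ worse than the HT estimator. By (\ref{m2}), the gain from thresholding is retained when $J$ is large compared with $1+\sqrt d$. By (\ref{m3}), the gain from the predictions is retained with leading constant one. If dependence on the labelling is unwanted, $\tS$ can be averaged over several orders. By convexity the three bounds remain true, with $L(y)$ replaced by its average.

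\subsection{The choice of $a$ and $J$, and efficiency}\label{sec:choice}

Take any $a$ with $C(a)\le1/2$, such as $a=0$ or the threshold of Zong, Zhu and Zou. Then Condition~\ref{c1} holds for every $J\ge d^{2/3}+3$, because $J(J-2)\ge d^{4/3}+4d^{2/3}\ge4d$. Our default is $J=\lceil d^{2/3}\rceil+3$. If $|y_k|/\pi_k\le M$ for all $k$, then (\ref{m1}) and (\ref{m3}) give
\[
\MSE(\tS)\le\min\big\{V(y),\ L(y)+O(d^{2/3}M^2)\big\}\qquad(d\to\infty).
\]
The remainder is negligible in the usual case where $V(y)$ has order $dM^2$.

Boundedness is not needed for asymptotic efficiency. Consider the following model.

\begin{condition}\label{c2}
The pairs $(X_k,Y_k)$ are i.i.d.\ from a fixed law, the Euclidean vectors $X_k$ are known for all units, and $y_k=Y_k$. Given the population, the design is Poisson with $\pi_k=f_Ng(X_k)$, where $0<g<1$ and $0<f_N\le1$ are known and $Nf_N\to\infty$. Moreover, $E\{Y^2/g(X)\}<\infty$, and $\sigma^2(X)=\Var(Y\mid X)$ is not almost surely zero.
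\end{condition}

Godambe and Joshi (1965) proved that the model expectation of the variance of any design-unbiased estimator is at least
\[
\mathrm{GJ}_N=E\,{\sum}_U\frac{q_k}{\pi_k}\sigma^2(X_k).
\]

\begin{theorem}\label{th:gj}
Choose $a$ from the frame so that $C(a)\le1/2$, and let $J=\lceil(Nf_N)^{2/3}\rceil+3$. There is a prediction rule, not depending on the law of $(X,Y)$, such that $\tS$ satisfies (\ref{m1}) for every finite population and, for every law satisfying Condition~\ref{c2},
\[
\limsup_{N\to\infty}\frac{E\{\MSE(\tS)\}}{\mathrm{GJ}_N}\le1 .
\]
\end{theorem}
\noindent{\bf Proof.} See Appendix A.4.

One may ask whether (\ref{m1}) can be strengthened to a fixed percentage gain for all populations. In large samples it cannot. Let $D=\sum_U\pi_k/q_k$ and $q_*=\min_kq_k$.

\begin{theorem}\label{th:unif}
Under Poisson sampling with $D\ge1$,
\[
1-\frac2{\sqrt D}\ \le\ \inf_{\hat t}\sup_{y\ne0}\frac{\MSE(\hat t)}{V(y)}\ \le\ 1-\frac2{\sqrt D}+\frac{4+1/q_*}{D^{3/4}},
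\]
where the infimum is over all measurable estimators.
\end{theorem}
\noindent{\bf Proof.} See Appendix A.5.

If $q_*$ is bounded away from zero, the best uniform relative gain is thus asymptotic to $2/\sqrt D$. This parallels the gain of the minimax binomial estimator of Hodges and Lehmann (1950).

\section{The limits of safe weighting}\label{sec:w}

The estimator $\tS$ is not linear in $y$. Agencies often prefer estimators $\hat t_w=\sum_sw_k(s)y_k$, whose weights may depend on the sample and the frame but not on $y$. Thresholded, ratio, regression and calibration estimators have this form. We write $\MSE(\hat t_w;y)$ for the MSE at $y$, and $\pi$ for the population $(\pi_1,\dots,\pi_N)$. Our first result holds for all designs.

\begin{theorem}\label{th:joshi}
Under any design with $0<\pi_k<1$, if $\hat t_w$ is safe, then
\[
E\,{\sum}_s\frac{\{\pi_kw_k(s)-1\}^2}{q_k}\le2\,\MSE(\hat t_w;\pi)^{1/2}\le2\,\Var(n_s)^{1/2}.
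\]
\end{theorem}
\noindent{\bf Proof.} See Appendix A.6.

The left side is a chi-square distance from the HT weights, of the type used by Deville and S\"arndal (1992). For a fixed sample size it must vanish, which is the linear case of Joshi's theorem.

Return to Poisson sampling. Let $\mathcal X\subset\mathbb R^N$ be a known $p$-dimensional space of auxiliary variables containing $\pi$. The variance of the best difference estimator based on $\mathcal X$ is
\[
V_{\mathcal X}(y)=\min_{u\in\mathcal X}V(y-u).
\]
Choose a basis $u^{(1)},\dots,u^{(p)}$ of $\mathcal X$ that is orthonormal for the quadratic form $V$, and define the maximal leverage
\[
h=\max_k\sum_{j=1}^p\big(u_k^{(j)}/\pi_k\big)^2 .
\]
Averaging the inner sum with weights $\Delta_k/d$ shows that $h\ge p/d$. We call the leverages \emph{balanced} if $h=O(p/d)$.

\begin{theorem}\label{th:w}
Assume Poisson sampling and $\pi\in\mathcal X$.
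\begin{enumerate}[(i)]
\item If $\hat t_w$ is safe, $r=p^{-1}\sum_j\MSE(\hat t_w;u^{(j)})$ and $r_0=\MSE(\hat t_w;\pi)/d$, then $r,r_0\le1$ and
\[
p\,(1-\sqrt r)^2\le2(1+h)\sqrt{r_0d}.
\]
\item If $h^2d\le1$, there are safe weights such that, for all $y$,
\[
\MSE(\hat t_w;y)\le V_{\mathcal X}(y)+4(h^2d)^{1/3}V(y).
\]
\item Along a sequence with $d\to\infty$ and balanced leverages, there are safe weights with $\MSE(\hat t_w;y)\le V_{\mathcal X}(y)+o(1)V(y)$ uniformly in $y$ if and only if $p=o(\sqrt d)$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} See Appendix A.7.

Example 1 in Section~\ref{sec:ex} gives populations on which $\tS$ passes this barrier.

\section{Extension to two-phase and adaptive sampling}\label{sec:ext}

Let a first-phase sample $s_1$ be drawn by any design, possibly of fixed size, with inclusion probabilities $\alpha_k>0$. Its units are then visited in order. In this section $I_k$ indicates that unit $k$ is observed, and $\pi_k$ is the known conditional probability of this event given $s_1$ and the earlier observations. The prediction $m_k$ may use the same information. This covers independent nonresponse with known probabilities and, with $s_1=U$, outcome-adaptive sampling.

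Define $q_k$ and $\Delta_k$ from $\pi_k$ as before, and put $z_k=y_k/(\alpha_k\pi_k)$. The usual expansion estimator $\sum_{s_1}I_kz_k$ is unbiased with variance $V_1+V_2$, where
\[
V_1=\Var\Big({\sum}_{s_1}y_k/\alpha_k\Big),\qquad V_2=E\,{\sum}_{s_1}\Delta_kz_k^2 .
\]
Let $L_2$ be defined as $V_2$, with $(y_k-m_k)/(\alpha_k\pi_k)$ in place of $z_k$.

\begin{condition}\label{c3}
There are known constants $q_*>0$ and $D$ such that, for every $y$, we have $0<\pi_k\le1-q_*$ and $E\sum_{s_1}\pi_k/q_k\le D$. The positive integer $J$ satisfies $J^2\ge D+J/q_*$.
\end{condition}

Apply Steps (i)--(iii) to the units of $s_1$, using these $z_k$, with three changes. Obtain $c_k$ by thresholding $m_k/(\alpha_k\pi_k)$, take $x_k=(1/q_k,c_k)^\top$, and replace $\diag(1,\tau_k^2)$ by $\diag(1/q_*,\tau_k^2)$. Define
\[
\hat t_{\mathrm{S2}}=\frac J{J+1}\,{\sum}_{s_1}\{I_kz_k-(I_k-\pi_k)\zeta_k\}.
\]

\begin{theorem}\label{th:two}
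Under Condition~\ref{c3}, for every prediction rule and every $y$,
\[
\MSE(\hat t_{\mathrm{S2}})\le V_1+\min\Big\{V_2,\ L_2+\Big(\frac2J+\frac D{J^2}\Big)V_2+2E(Q)\Big\},
\]
where $Q$ is the sum of the $J$ largest observed values of $z_k^2$, or of all of them if there are fewer than $J$.
\end{theorem}
\noindent{\bf Proof.} See Appendix A.8.

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1: Many poststrata}

Let all inclusion probabilities equal $f$, so that $d=Nf(1-f)$. Divide $U$ into $p$ poststrata of equal size, where $\sqrt d\ll p\ll d$. Consider the $2^p$ populations that take a constant value $+1$ or $-1$ on each poststratum. They all have $V(y)=d/f^2$.

Let the $u^{(j)}$ be the normalized poststratum indicators, so that $h=p/d$. For any safe weights, the average of $\MSE(\hat t_w;y)/V(y)$ over these populations equals $r$, because the cross terms cancel. Theorem~\ref{th:w}(i) gives $r\to1$. On average over this family, safe weights therefore gain nothing in the limit.

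Now let $m_k$ be the last value sampled before $k$ in the same poststratum, or zero if there is none. The $i$th unit of a poststratum has expected squared prediction error $(1-f)^{i-1}$, so $L(y)\le p/f^2$. Also $\Lambda_J(y)\le J/f^2$. With $a=0$ and the default $J$, (\ref{m3}) gives
\[
\MSE(\tS)/V(y)\le p/d+O(d^{-1/3})\to0
\]
uniformly over the family, while $\tS$ is safe on all of $\mathbb R^N$.

\medskip
\noindent{\bf Example 2: A rare domain}

Some remainder is unavoidable in (\ref{m3}). Let $y$ be the indicator of a set of $H\ge2$ units, each with inclusion probability $1/H$. Suppose that fixed predictions happen to equal $y$, so that $L(y)=0$. Since $V(0)=0$, any safe estimator must return zero when all sampled values are zero. Its MSE at $y$ is therefore at least $H^2(1-1/H)^H\ge V(y)/4$, however large the rest of the sample is.

\section{Concluding Remarks}\label{sec:con}

Under Poisson sampling, a small modification of the inclusion probabilities allows any sequentially fitted prediction rule to be used with no increase in MSE over the HT estimator. Under Condition~\ref{c2}, this protection costs no first-order efficiency.

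The guarantee is relative to the HT estimator, and we do not claim domination of the H\'ajek or ratio estimators. In two-phase sampling, the predictions act only on the second-phase variance. For single-phase designs of fixed size, Joshi's theorem excludes any analogue of (\ref{m1}). We have not shown that the order $d^{2/3}$ of the remainder in Section~\ref{sec:choice} is optimal, and the size of the gain in moderate samples remains to be studied numerically.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Angelopoulos, A. N., Duchi, J. C. and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

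Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 211--246.

Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statist. Sci.} 32, 190--205.

Cutkosky, A. (2019). Artificial constraints and hints for unbounded online learning. \emph{Conference on Learning Theory}.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72, 21--37.

Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. \emph{J. Mach. Learn. Res.} 14, 729--769.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Ann. Math. Statist.} 36, 1707--1722.

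Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21, 182--197.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

Joshi, V. M. (1965, 1966). Admissibility and Bayes estimation in sampling finite populations III, IV. \emph{Ann. Math. Statist.} 36, 1730--1742; 37, 1658--1670.

Karwa, V. and Airoldi, E. M. (2023). On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv preprint.

Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.

Mani, P., Xu, P., Lipton, Z. C. and Oberst, M. (2025). No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178.

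Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Vovk, V. (2001). Competitive on-line statistics. \emph{Internat. Statist. Rev.} 69, 213--248.

Zong, X., Zhu, R. and Zou, G. (2018). Improved Horvitz-Thompson estimator in survey sampling. arXiv:1804.04255.

Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. \emph{International Conference on Machine Learning}.

\endgroup

\section*{Appendix}

The proofs use Lemmas~\ref{lem:reg} and~\ref{lem:clip}, which are proved independently in Appendix A.9. We write $V=V(y)$.

\subsection*{A.1\quad Proof of Proposition~\ref{prop}}

Let $v_k=y_k/\pi_k^a$, $W_a=\sum_U\Delta_kv_k^2$ and $B_a=\sum_U(\pi_k^a-\pi_k)v_k$. Then
\[
\MSE(\hat t_a)=W_a+B_a^2,\qquad V-W_a={\sum}_U\frac{q_k}{\pi_k}\{(\pi_k^a)^2-\pi_k^2\}v_k^2 .
\]
By the Cauchy-Schwarz inequality, for every $v\in\mathbb R^N$,
\begin{equation}\label{cs}
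\Big\{{\sum}_U(\pi_k^a-\pi_k)v_k\Big\}^2\le C(a)\,{\sum}_U\frac{q_k}{\pi_k}\{(\pi_k^a)^2-\pi_k^2\}v_k^2 .
\end{equation}
Equality holds at $v_k=\pi_k/\{q_k(\pi_k^a+\pi_k)\}$, where both sides equal $C(a)^2$. This proves the first assertion.

If $a=\pi_{(K)}\le1/(K+1)$, then $C(a)$ has fewer than $K$ terms. Since $\max_{0\le x\le1}x(1-x)/(1+x)=3-2\sqrt2$, each term is at most $(3-2\sqrt2)a/(1-a)\le(3-2\sqrt2)/K$. This proves the second assertion.

Finally, let $\omega_k=\pi_k(1-\pi_k/\pi_k^a)$. Since $\pi_k^a+\pi_k\le2\pi_k^a$,
\begin{equation}\label{om}
0\le\omega_k\le\pi_k,\qquad{\sum}_U\omega_k\le2C(a).
\end{equation}
Using $1-x^2\le2(1-x)$, we get $V-W_a\le2\sum_U\omega_k(y_k/\pi_k)^2$, and the last assertion follows.\hfill$\Box$

\subsection*{A.2\quad Proof of Theorem~\ref{th:mse}}

Since $t=\sum_U\pi_k^*z_k$,
\[
\tS-t={\sum}_U(I_k-\pi_k)(z_k-\zeta_k)-{\sum}_U(\pi_k^*-\pi_k)z_k .
\]
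For fixed $y$, $\zeta_k$ is a function of $I_1,\dots,I_{k-1}$. The first sum is thus a sum of martingale differences, and the second is constant. This gives the bias and the variance. The MSE estimator is unbiased because
\[
E\{I_kq_k(z_k-\zeta_k)^2\}=\Delta_kE(z_k-\zeta_k)^2,\qquad E\Big({\sum}_sb_k\Big)^2=\Bias(\tS)^2+E\,{\sum}_sq_kb_k^2 .
\]
\hfill$\Box$

\subsection*{A.3\quad Proof of Theorem~\ref{th:main}}

Condition~\ref{c1} implies $C(a)\le1$, $J\ge2$ and $\sqrt d\le J$. Put
\begin{gather*}
W={\sum}_U\Delta_kz_k^2,\qquad W'={\sum}_U\Delta_kq_kz_k^2,\qquad T={\sum}_U\Delta_kz_k,\\
B={\sum}_U(\pi_k^a-\pi_k)z_k,\qquad G={\sum}_U\frac{q_k}{\pi_k}\{(\pi_k^a)^2-\pi_k^2\}z_k^2 .
\end{gather*}
Then $\Bias(\tS)=-(B+T/J)$ and $W'\le W\le W_a\le V$.

Apply Lemma~\ref{lem:reg} with $R_k=J\,\diag(1,\tau_k^2)$, which is nondecreasing in $k$. Since $|c_k|\le\tau_k$, the vector $x_k$ lies in the range of $R_k$ and $x_k^\top R_k^+x_k\le2/J$. The choices $\theta=(T/(d+J),0)^\top$ and $\theta=(0,1)^\top$ give, respectively,
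\begin{align}
\Var(\tS)&\le W-\frac{T^2}{d+J}+\frac{2W'}J,\label{v1}\\
\Var(\tS)&\le E\,{\sum}_U\Delta_k(z_k-c_k)^2+JE(\tau_N^2)+\frac{2W'}J.\label{v2}
\end{align}

\emph{Proof of (\ref{m1}).} By (\ref{cs}), $B^2\le C(a)G$. The Cauchy-Schwarz inequality and Condition~\ref{c1} give
\[
\Big(B+\frac TJ\Big)^2\le\Big\{C(a)+\frac{d+J}{J^2}\Big\}\Big(G+\frac{T^2}{d+J}\Big)\le G+\frac{T^2}{d+J}.
\]
Adding (\ref{v1}), we obtain
\[
\MSE(\tS)\le W+G+\frac{2W'}J={\sum}_U\frac{q_k}{\pi_k}\Big\{(\pi_k^a)^2+\frac{2\pi_k\Delta_k}J\Big\}z_k^2 .
\]
The expression in braces is strictly less than $(\pi_k^*)^2$, and $V=\sum_U(q_k/\pi_k)(\pi_k^*)^2z_k^2$. This proves (\ref{m1}).

\emph{Proof of (\ref{m2}).} By (\ref{v1}), $\Var(\tS)\le(1+2/J)W_a$. In the notation of Appendix A.1,
\[
-\Bias(\tS)=B_a+{\sum}_U\pi_k(v_k-z_k)=B_a+\frac1J{\sum}_U\frac{\pi_k}{\pi_k^*}\Delta_kv_k .
\]
The last term has absolute value at most $\eta W_a^{1/2}$, where $\eta=\sqrt d/J\le1$. Hence the squared bias is at most $B_a^2+\eta(B_a^2+W_a)+\eta^2W_a$. Therefore $\MSE(\tS)\le(1+2/J+2\eta)(W_a+B_a^2)$, which is (\ref{m2}).

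\emph{Proof of (\ref{m3}).} Use Lemma~\ref{lem:clip} with $\tilde m_k=m_k/\pi_k^*$ in (\ref{v2}). Since $\Delta_k/(\pi_k^*)^2\le q_k/\pi_k$,
\[
\Var(\tS)\le L(y)+2E(Q)+2V/J .
\]
For every $M\ge0$ we have $Q\le JM^2+\sum_s(z_k^2-M^2)_+$. Together with $|z_k|\le|y_k|/\pi_k$, this gives $E(Q)\le\Lambda_J(y)$.

For the bias, note that $|B|\le\sum_U\omega_k|y_k|/\pi_k$. By (\ref{om}) and the Cauchy-Schwarz inequality,
\[
B^2\le2{\sum}_U\omega_k\frac{y_k^2}{\pi_k^2}\le2\Big\{2M^2+{\sum}_U\pi_k\Big(\frac{y_k^2}{\pi_k^2}-M^2\Big)_+\Big\}.
\]
As $J\ge2$, it follows that $B^2\le2\Lambda_J(y)$. Also $T^2\le dW\le dV$. The squared bias is thus at most $4\Lambda_J(y)+2dV/J^2$, and (\ref{m3}) follows.\hfill$\Box$

\subsection*{A.4\quad Proof of Theorem~\ref{th:gj}}

Since $d\le Nf_N$, Condition~\ref{c1} holds by Section~\ref{sec:choice}. So (\ref{m1}) and (\ref{m3}) hold for any rule.

We use the following result (Stone, 1977; for partitioning estimates, Gy\"orfi et al., 2002, Theorem 4.2). There are regression estimates $\hat\varphi_j$, based on $j$ i.i.d.\ copies of a pair $(X,Z)$ with $X$ Euclidean, such that for every law with $E(Z^2)<\infty$,
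\[
\eta_j:=E\{\hat\varphi_j(X)-\varphi(X)\}^2\to0,\qquad\text{where }\varphi(X)=E(Z\mid X).
\]
Here $X$ is independent of the training data. By (\ref{clip}) below, truncating $\hat\varphi_j$ to $[-j,j]$ preserves this property. We do so and set $\hat\varphi_0=0$. Then every $\eta_j$ is finite, so the sequence is bounded.

Let $\nu_k=\sum_{j<k}I_j$. Train $\hat\varphi_{\nu_k}$ on the pairs $(X_j,Y_j/g(X_j))$ with $j\in s$ and $j<k$, and set $m_k=g(X_k)\hat\varphi_{\nu_k}(X_k)$. Write $P$ for the law of $(X,Y)$, and put $\bar g=Eg(X)$ and $\mu(X)=E(Y\mid X)$.

Under the joint law of the model and the design, the triples $(X_k,Y_k,I_k)$ are i.i.d. Hence $\nu_k$ is binomial with parameters $k-1$ and $f_N\bar g$. Given $\nu_k$, the training units are i.i.d.\ with law $g\,dP/\bar g$. Under this law, $Z=Y/g(X)$ has finite second moment and regression function $\varphi=\mu/g$. Let $\eta_j$ refer to this law. Then
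\[
E\Big[\frac{q_k}{\pi_k}\{\mu(X_k)-m_k\}^2\Big]\le\frac1{f_N}E\big[g(X_k)\{\varphi(X_k)-\hat\varphi_{\nu_k}(X_k)\}^2\big]=\frac{\bar g}{f_N}E(\eta_{\nu_k}).
\]
For each $\delta>0$, $\nu_k\to\infty$ in probability uniformly over $k\ge\delta N$. Thus $N^{-1}\sum_UE(\eta_{\nu_k})\to0$. The error $Y_k-\mu(X_k)$ has mean zero given $X_k$ and the earlier triples, so
\[
E\{L(y)\}=\mathrm{GJ}_N+o(N/f_N).
\]

Next, $E(V)\le(N/f_N)E(Y^2/g)$ and $2/J+2Nf_N/J^2\to0$. The middle term of (\ref{m3}) therefore has expectation $o(N/f_N)$. Taking $M=c/f_N$ in the definition of $\Lambda_J$ gives
\[
\frac{f_N}NE\{\Lambda_J(y)\}\le\frac{Jc^2}{Nf_N}+E\{g\,(Y^2/g^2-c^2)_+\}.
\]
Letting $N\to\infty$ and then $c\to\infty$ shows that $E\{\Lambda_J(y)\}=o(N/f_N)$. Thus $E\{\MSE(\tS)\}\le\mathrm{GJ}_N+o(N/f_N)$. Finally, $\mathrm{GJ}_N\ge(N/f_N)E\{(1-g)\sigma^2/g\}$, and this expectation is positive.\hfill$\Box$

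\subsection*{A.5\quad Proof of Theorem~\ref{th:unif}}

For the lower bound, take the prior $y_k=(\pi_k/q_k)(\mu+\varepsilon_k)$, where $\mu$ and the $\varepsilon_k$ are independent centred normal variables with variances $D^{-1/2}$ and $1$. Then $E(V)=D+\sqrt D$. Given the sample and its values, the posterior variance of $t$ is
\[
\sum_{k\notin s}\frac{\pi_k^2}{q_k^2}+\frac{(\sum_{k\notin s}\pi_k/q_k)^2}{\sqrt D+n_s}.
\]
Let $n=\sum_U\pi_k$. The first term has expectation $D-n$. By the Cauchy-Schwarz inequality, the second has expectation at least $n^2/(\sqrt D+n)\ge n-\sqrt D$. Every estimator therefore has prior mean MSE at least $D-\sqrt D$. Its worst ratio to $V$ is at least $(D-\sqrt D)/(D+\sqrt D)\ge1-2/\sqrt D$.

For the upper bound, apply Lemma~\ref{lem:reg} with $z_k=y_k/\pi_k$, the scalars $x_k=1/q_k$ and $R_k=\kappa=D^{3/4}$, and $\theta=t/(D+\kappa)$. Put $\epsilon=(D+\kappa)^{-1/2}$. The unbiased estimator $\tilde t=\sum_sz_k-\sum_U(I_k-\pi_k)\zeta_k$ satisfies
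\[
\Var(\tilde t)\le\{1+1/(q_*\kappa)\}V-\epsilon^2t^2 .
\]
Hence
\[
\MSE\Big(\frac{\tilde t}{1+\epsilon}\Big)=\frac{\Var(\tilde t)+\epsilon^2t^2}{(1+\epsilon)^2}\le\Big(1-2\epsilon+3\epsilon^2+\frac1{q_*\kappa}\Big)V .
\]
The result follows from $2\epsilon\ge2D^{-1/2}-D^{-3/4}$ and $\epsilon^2\le D^{-3/4}$.\hfill$\Box$

\subsection*{A.6\quad Proof of Theorem~\ref{th:joshi}}

Let $\gamma_k=\pi_kw_k(s)-1$ for $k\in s$, and $\gamma_k=0$ otherwise. Consider the population with $y_k=\pi_k$ and all other values zero. The HT error is $I_k-\pi_k$, and the error of $\hat t_w$ is $I_k-\pi_k+\gamma_k$. Since $(I_k-\pi_k)\gamma_k=q_k\gamma_k$, safety gives $E(\gamma_k^2)+2q_kE(\gamma_k)\le0$. Dividing by $q_k$ and summing,
\[
E\,{\sum}_U\gamma_k^2/q_k\le-2E\,{\sum}_U\gamma_k .
\]
At $y=\pi$, the HT estimator is $n_s$, and $\hat t_w$ has bias $E\sum_U\gamma_k$. The square of this bias is at most $\MSE(\hat t_w;\pi)\le\Var(n_s)$.\hfill$\Box$

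\subsection*{A.7\quad Proof of Theorem~\ref{th:w}}

Let $x_k=(u_k^{(1)},\dots,u_k^{(p)})^\top/\pi_k$. Then $\sum_U\Delta_kx_kx_k^\top$ is the identity matrix and $|x_k|^2\le h$.

(i) Safety gives $r,r_0\le1$. Let $e=\sum_U(I_k-\pi_k)x_k$ and $e'=\sum_U\gamma_kx_k$, with $\gamma_k$ as in Appendix A.6. The errors of $\hat t_w$ at the basis populations are the coordinates of $e+e'$. Thus $E|e|^2=p$ and $E|e+e'|^2=rp$, so that
\begin{equation}\label{low}
-E(e^\top e')=p-E\{e^\top(e+e')\}\ge p(1-\sqrt r).
\end{equation}
By independence,
\[
E\{(x_k^\top e)^2\mid I_k=1\}=q_k^2|x_k|^4+\sum_{l\ne k}\Delta_l(x_k^\top x_l)^2\le(1+h)|x_k|^2 .
\]
The Cauchy-Schwarz inequality and Theorem~\ref{th:joshi} now give
\[
\{E(e^\top e')\}^2\le E\Big({\sum}_s\frac{\gamma_k^2}{q_k}\Big)\,E\Big\{{\sum}_sq_k(x_k^\top e)^2\Big\}\le2\sqrt{r_0d}\,(1+h)p .
\]
Combining this with (\ref{low}) proves (i).

(ii) Put $\kappa=(h^2d)^{1/3}\le1$ and $\epsilon=h/(2\kappa)$. Then $\epsilon^2d=\kappa/4$. Since $hd\ge1$, we also have $h\le\kappa^3$ and hence $\epsilon\le\kappa/2$.

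Let $z_k=y_k/(\pi_k+\epsilon\Delta_k)$. Define an estimator by (\ref{est}), with $\zeta_k$ as in Lemma~\ref{lem:reg} for the present $x_k$ and with $R_k$ equal to $\kappa$ times the identity. Since $x_k$ and $R_k$ do not depend on $y$, this estimator has the form $\hat t_w$. Its bias and variance are computed as in Appendix A.2.

Write $\|z\|^2=\sum_U\Delta_kz_k^2$, and let $\Pi$ be the orthogonal projection in this norm onto $\{(x_k^\top\theta)_{k\in U}:\theta\in\mathbb R^p\}$. Minimizing over $\theta$ in Lemma~\ref{lem:reg} gives
\[
\Var(\hat t_w)\le\|z\|^2-\frac{\|\Pi z\|^2}{1+\kappa}+2\epsilon{\sum}_U\Delta_kq_kz_k^2 .
\]
Because $\pi\in\mathcal X$, the constant vector lies in the range of $\Pi$. The squared bias is therefore
\[
\epsilon^2\Big({\sum}_U\Delta_kz_k\Big)^2\le\epsilon^2d\,\|\Pi z\|^2=\frac\kappa4\|\Pi z\|^2 .
\]
Since $\kappa/4\le1/(1+\kappa)$ and $V=\sum_U\Delta_k(1+\epsilon q_k)^2z_k^2$, the weights are safe. The same two bounds give
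\[
\MSE(\hat t_w;y)\le\|z-\Pi z\|^2+(5\kappa/4+2\epsilon)V .
\]
Let $\check y_k=y_k/\pi_k$. Then $\|\check y-\Pi\check y\|^2=V_{\mathcal X}(y)\le V$ and $\|\check y-z\|\le\epsilon\sqrt V$. Hence $\|z-\Pi z\|^2\le V_{\mathcal X}(y)+(2\epsilon+\epsilon^2)V$. Part (ii) follows from $5\kappa/4+4\epsilon+\epsilon^2\le4\kappa$.

(iii) If $p=o(\sqrt d)$, then $h^2d\to0$ and (ii) applies. Conversely, weights with the stated property have $r\to0$ and $r_0\to0$, because $V_{\mathcal X}$ vanishes on $\mathcal X$. Part (i) then gives $p\{1-o(1)\}\le o(\sqrt d)+o(p/\sqrt d)$, so $p=o(\sqrt d)$.\hfill$\Box$

\subsection*{A.8\quad Proof of Theorem~\ref{th:two}}

Let $\tilde t=(1+1/J)\hat t_{\mathrm{S2}}$. Then
\[
\tilde t={\sum}_{s_1}y_k/\alpha_k+{\sum}_{s_1}(I_k-\pi_k)(z_k-\zeta_k).
\]
Given $s_1$, the second sum is a sum of martingale differences. So $\tilde t$ is unbiased with variance $V_1+F$, where $F=E\sum_{s_1}\Delta_k(z_k-\zeta_k)^2$, and
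\begin{equation}\label{two}
\MSE(\hat t_{\mathrm{S2}})=(1+1/J)^{-2}(V_1+F+t^2/J^2).
\end{equation}

Apply Lemma~\ref{lem:reg} conditionally on $s_1$ with $R_k=J\,\diag(1/q_*,\tau_k^2)$, and then average over $s_1$. Here $q_kx_k^\top R_k^+x_k\le2/J$ and $E\sum_{s_1}\Delta_kz_k/q_k=t$. For $\theta=(\mu,0)^\top$, Condition~\ref{c3} gives
\[
F\le(1+2/J)V_2-2\mu t+\mu^2(D+J/q_*)\le(1+2/J)V_2-2\mu t+\mu^2J^2 .
\]
Taking $\mu=t/J^2$ and using (\ref{two}), we get $\MSE(\hat t_{\mathrm{S2}})\le V_1+V_2$.

For $\theta=(0,1)^\top$, Lemmas~\ref{lem:reg} and~\ref{lem:clip} give $F\le L_2+2E(Q)+2V_2/J$. By the Cauchy-Schwarz inequality, $t^2=(E\sum_{s_1}\pi_kz_k)^2\le DV_2$. Substituting into (\ref{two}) gives the second bound.\hfill$\Box$

\subsection*{A.9\quad Two lemmas}

Let $I_1,\dots,I_N$ be indicators with $\pi_k=P(I_k=1\mid I_1,\dots,I_{k-1})\in(0,1)$, and put $q_k=1-\pi_k$ and $\Delta_k=\pi_kq_k$. A sequence is \emph{predictable} if its $k$th term is a function of $I_1,\dots,I_{k-1}$. All expectations below are finite sums.

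\begin{lemma}\label{lem:reg}
Let the numbers $z_k$, the vectors $x_k$ and the symmetric matrices $0\preceq R_1\preceq\dots\preceq R_N$ be predictable, with $x_k$ in the range of $R_k$. Put
\[
A_k=R_k+\sum_{j\le k}\Delta_jx_jx_j^\top,\qquad S_k=\sum_{j\le k}I_jq_jz_jx_j,\qquad\zeta_k=x_k^\top A_k^+S_{k-1}.
\]
Then, for every nonrandom vector $\theta$,
\begin{align*}
E\sum_k\Delta_k(z_k-\zeta_k)^2\le{}&E\sum_k\Delta_k(z_k-x_k^\top\theta)^2+E(\theta^\top R_N\theta)\\
&+E\sum_k\Delta_kq_kz_k^2\,x_k^\top R_k^+x_k .
\end{align*}
\end{lemma}

\begin{proof}
If $A\succeq0$ and $v$ is in the range of $A$, then
\begin{equation}\label{var}
v^\top A^+v=\max_u\,(2u^\top v-u^\top Au),
\end{equation}
and the maximum is attained at $u=A^+v$. The vectors $x_1,\dots,x_k$ lie in the range of $A_k$, and hence so do $S_{k-1}$ and $S_k$. Since $A_k\succeq R_k$, (\ref{var}) gives $x_k^\top A_k^+x_k\le\ell_k:=x_k^\top R_k^+x_k$.

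Let $\Phi_k=S_k^\top A_k^+S_k$, with $A_0=0$, $S_0=0$ and $\Phi_0=0$. Expanding $S_k=S_{k-1}+I_kq_kz_kx_k$ yields
\[
\Phi_k\le S_{k-1}^\top A_k^+S_{k-1}+2I_kq_kz_k\zeta_k+I_kq_k^2z_k^2\ell_k .
\]
Now take $u=A_k^+S_{k-1}$ in the formula (\ref{var}) for $\Phi_{k-1}$. Since $A_{k-1}\preceq A_k-\Delta_kx_kx_k^\top$,
\[
\Phi_{k-1}\ge S_{k-1}^\top A_k^+S_{k-1}+\Delta_k\zeta_k^2 .
\]
Subtract, take expectations using $E(I_kq_k\mid I_1,\dots,I_{k-1})=\Delta_k$, and sum over $k$. This gives
\[
E(\Phi_N)\le E\sum_k\Delta_k\{z_k^2-(z_k-\zeta_k)^2\}+E\sum_k\Delta_kq_kz_k^2\ell_k .
\]
On the other hand, (\ref{var}) with $u=\theta$ gives
\[
E(\Phi_N)\ge E\sum_k\Delta_k\{z_k^2-(z_k-x_k^\top\theta)^2\}-E(\theta^\top R_N\theta).
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:clip}
Let $z_k$ and $\tilde m_k$ be predictable. Define $\tau_k$ as in Step (i), and let $c_k$ be the point of $[-\tau_k,\tau_k]$ nearest to $\tilde m_k$. Let $Q$ be the sum of the $J$ largest sampled values of $z_k^2$, padded with zeros if necessary. Then
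\[
E\sum_k\Delta_k(z_k-c_k)^2+JE(\tau_N^2)\le E\sum_k\Delta_k(z_k-\tilde m_k)^2+2E(Q).
\]
\end{lemma}

\begin{proof}
If $c$ is the point of $[-\tau,\tau]$ nearest to $m$, then for every $z$,
\begin{equation}\label{clip}
(z-c)^2\le(z-m)^2+(|z|-\tau)_+^2 .
\end{equation}
Indeed, $|z-c|\le|z-m|$ unless $z$ and $m$ lie outside the interval on the same side, and in that case $|z-c|=|z|-\tau$.

Let $Q_k$ be defined as $Q$ but from units $1,\dots,k$, with $Q_0=0$. A newly sampled value replaces the smallest of the current top $J$ when it exceeds it. Therefore
\[
Q_k-Q_{k-1}=I_k(z_k^2-\tau_k^2)_+\ge I_kq_k(|z_k|-\tau_k)_+^2 .
\]
Summing and taking expectations gives $E\sum_k\Delta_k(|z_k|-\tau_k)_+^2\le E(Q)$. The lemma follows from this, (\ref{clip}) and $J\tau_N^2\le Q$.
\end{proof}

\end{document}
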